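\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\tX}{\widetilde{\mathbf X}}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bS}{\mathbf S}
\newcommand{\bx}{\mathbf x}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\eqd}{\overset{\mathcal D}{=}}

\title{A smooth non-degenerate Gaussian random field in dimension at least two
is identifiable from its critical point process}
\author{Claude}
\date{Autonomous unpublished manuscript}

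\begin{document}
\maketitle

\begin{abstract}
A critical point process records the locations of those critical points of a
latent Gaussian field that have prescribed indices, for instance the local
maxima. We prove that its distribution determines the distribution of the field
and the set of indices, up to adding a constant to the field, rescaling it, and
turning it upside down. This holds on any connected open subset of $\R^d$,
$d\ge2$, among $C^{p+1}$ Gaussian fields whose derivatives of orders $1$ to $p$
at distinct points are jointly non-degenerate, where $p$ is large and depends
only on $d$. The mean and the covariance are both unknown, and neither
stationarity nor analyticity is assumed. As a consequence, the spectral measure
of a centered stationary field can be estimated consistently from one point
pattern, over compact classes of spectral densities with enough bounded moments.
For centered, stationary and isotropic fields that are only $C^2$ and satisfy an
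integrability condition, we show in every dimension that the intensity and pair
correlation function of the local maxima already determine the correlation
function. Minimum contrast estimation from maxima is therefore consistent on
compact sets of Mat\'ern parameters with $\nu>2$. For the process of all critical
points, in contrast, the first two intensity functions do not identify an
isotropic field, and no finite number of them identifies a stationary field.
\end{abstract}

\tableofcontents

\section{Introduction}

Many point patterns are naturally viewed as the peaks of a surface that is not
itself observed. The classical instance comes from cosmology, where peaks of a
Gaussian density field mark the sites at which structures form \cite{BBKS}.
Chevallier, Coeurjolly and Waagepetersen \cite{CCW} recently proposed the
critical points of a Gaussian field as a general model for spatial statistics.
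They derived its intensity functions, simulation schemes and central limit
theorems. Their closing section asks whether the parameters of the latent field
can be estimated from the points, and how inhomogeneity might be introduced.

Both questions depend on a more basic one: how much of the latent field does the
point process remember? For established models there are short answers. The
first two intensity functions of a log Gaussian Cox process give the latent mean
and covariance in closed form \cite{MSW}, and those of a determinantal point
process give the modulus of its kernel \cite{LMR}. A critical point process
discards all heights and all Hessians. Its intensity functions are conditional
expectations of products of absolute determinants, with no apparent inverse.

Work on critical points has mostly gone from the field to the points. It covers
intensities \cite{CS,KMI,CYC}, moments and limit theorems
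\cite{GS,AGLS,Gass,CCW}, high maxima \cite{BH} and void probabilities
\cite{Hegde}. We know of two general results in the opposite direction. On the
line, the parity of the number of critical points between $s$ and $t$ gives the
sign of $X'(s)X'(t)$. For a centered process the arcsine law then gives the
correlation of $X'$ \cite{VM}. In the complex plane, Sodin \cite{Sodin}, building
on Calabi \cite{Calabi}, showed that the intensity of the zeros of a Gaussian
analytic function determines the function up to a deterministic non-vanishing
factor. The first argument needs points to disconnect the space, and the second
needs holomorphy. To our knowledge no counterpart was available for critical
points in dimension $d\ge2$, even for stationary and isotropic fields.

Our main contribution, Theorem~\ref{thm:main}, is such a counterpart. For $d\ge2$
and for sufficiently smooth, non-degenerate Gaussian fields, it describes exactly
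when two critical point processes have the same distribution. Only the obvious
invariances occur. The mean and covariance are otherwise arbitrary, and the set
of indices need not be known. Thus the unmarked local maxima, or the unmarked
saddle points, carry the whole distribution of the field up to an affine change
of its values.

Next, we ask whether the summary statistics used in practice are enough. The
answer depends on the type of the points. Theorem~\ref{thm:pcf} shows that the
intensity and pair correlation function of the local maxima identify an isotropic
field with integrable dependence, under $C^2$ regularity and in every dimension.
Theorem~\ref{thm:counter} shows that this is false for the extrema and for the
set of all critical points. Finally, Theorem~\ref{thm:est} turns the positive
results into consistent estimators. These include, for local maxima, the minimum
contrast estimator suggested in \cite[Section~6]{CCW}.

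Section~\ref{sec:back} fixes notation. Section~\ref{sec:main} presents the main
theorem and the four propositions behind it. Section~\ref{sec:second} concerns
intensity functions, Section~\ref{sec:est} estimation, and
Section~\ref{sec:concl} open questions. All proofs are in the appendices.

\section{Background on random fields and point processes}\label{sec:back}

\subsection{Critical point processes}

Let $\bX=\{X(t),t\in U\}$ be a Gaussian field with $C^2$ paths on a connected
open set $U\subseteq\R^d$. We write $X'$ for the gradient, $X''$ for the Hessian,
and $\iota(H)$ for the number of negative eigenvalues of a symmetric matrix $H$.
For a non-empty set $\cL\subseteq\{0,\dots,d\}$, the critical point process of
\cite{CCW} is
\[
\bY_\cL(\bX)=\{t\in U: X'(t)=0,\ \iota\{X''(t)\}\in\cL\}.
\]
Local maxima correspond to $\cL=\{d\}$. Put $d-\cL=\{d-\ell:\ell\in\cL\}$, and
call $\cL$ symmetric if $d-\cL=\cL$. The point process depends on $\bX$ only
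through $\bX'$, and
\begin{equation}\label{eq:trivial}
\bY_\cL(\bX)=\bY_\cL(a\bX)=\bY_{d-\cL}(-a\bX),\qquad a>0.
\end{equation}
For the fields considered below, the Kac--Rice formula
(\cite[Chapter~6]{AW}, \cite[Theorems~2--3]{CCW}) gives the $k$th order
intensity at distinct points as
\begin{equation}\label{eq:KR}
\rho_\cL^{(k)}(t_1,\dots,t_k)=\int f(0,H_1;\dots;0,H_k)
\prod_{i=1}^k|\det H_i|\,\mathbf 1\{\iota(H_i)\in\cL\}\,\dd H_i ,
\end{equation}
where $f$ is the joint density of the pairs $\{X'(t_i),X''(t_i)\}$.

For a stationary field, $c$ denotes the covariance function and $F$ the spectral
measure. In the isotropic case we write $c(t)=c_1(\|t\|)$, and
$\lambda_{j}=\int\omega_1^jF(\dd\omega)$ for the spectral moments. The intensity
is then a constant $\rho_\cL$, and the pair correlation function is
$g_\cL(r)=\rho^{(2)}_\cL(0,re_1)/\rho_\cL^2$. Quantities attached to a second
field $\tX$ carry a tilde. The letter $C$ denotes constants that may change from
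line to line.

\subsection{Polynomials and jets}

Let $S_r$ be the space of real homogeneous polynomials of degree $r$ in $d$
variables, and let $\Pi_p=S_1\oplus\dots\oplus S_p$. Constants are left out since
they do not affect critical points. The component of $P$ in $S_r$ is written
$P^{(r)}$. The jet of order $p$ at $x$ is the random polynomial
\[
J_x(t)=\sum_{1\le|\alpha|\le p}\frac{\partial^\alpha X(x)}{\alpha!}\,t^\alpha
\ \in\Pi_p .
\]
We denote by $U^{[m]}$ the open set of $m$-tuples $\bx=(x_1,\dots,x_m)$ of
distinct points of $U$.

\section{Identifiability of the latent field}\label{sec:main}

\subsection{Assumptions and discussion}

We use two conditions, indexed by an integer $p\ge2$.
\begin{description}
\item[$(\mathcal C.1){[p]}$] $\bX$ is a Gaussian field on $U$, not necessarily
centered, whose paths are almost surely of class $C^{p+1}$.
\item[$(\mathcal C.2){[p]}$] For all $m\ge1$ and $\bx\in U^{[m]}$, the Gaussian
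vector $(J_{x_1},\dots,J_{x_m})$ is non-degenerate. Its density on $\Pi_p^m$ is
denoted by $f_\bx$.
\end{description}
Under $(\mathcal C.1)[p]$, the $C^{p+1}$ norm of $\bX$ on a compact set has
Gaussian tails, so derivatives and expectations may be exchanged. Under both
conditions, almost surely no critical point is degenerate
\cite[Proposition~6.5]{AW}.

A stationary field with $C^p$ paths and a non-zero spectral density satisfies
$(\mathcal C.2)[p]$. Indeed, the variance of a non-trivial linear combination of
derivatives has the form
$\int|\sum_iP_i(\mathrm i\omega)e^{\mathrm i\omega^\top x_i}|^2F(\dd\omega)$, and
the integrand is analytic and not identically zero. Adding a smooth mean, or
composing with a smooth diffeomorphism, preserves both conditions.

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is an integer $p=p(d)$ with the following property. Let
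$U\subseteq\R^d$ be open and connected, let $\bX$ and $\tX$ satisfy
$(\mathcal C.1)[p]$ and $(\mathcal C.2)[p]$, and let
$\cL,\tL\subseteq\{0,\dots,d\}$ be non-empty. Then
$\bY_{\cL}(\bX)\eqd\bY_{\tL}(\tX)$ if and only if, for some $a>0$,
\[
\tL=\cL\ \text{ and }\ \tX'\eqd a\bX',
\qquad\text{or}\qquad
\tL=d-\cL\ \text{ and }\ \tX'\eqd-a\bX' .
\]
\end{theorem}

The proof is completed in Appendix~\ref{app:main}. Since $U$ is connected, the
distribution of $\bX'$ determines that of $\bX-X(t_0)$ for any $t_0\in U$. Thus
\eqref{eq:trivial} and the addition of a possibly random constant are the only
sources of non-identifiability. In particular, a trend in the mean can never be
reproduced exactly by a non-stationary covariance.

The statement is false for $d=1$, where $X'$ may be multiplied by any smooth
positive function. Some non-degeneracy is also needed: $X_1(t_1)+X_2(t_2)$ and
$X_1(t_1)+2X_2(t_2)$ have the same critical points. The integer $p(d)$ produced
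by the proof is large, and we have not tried to compute it. The theorem covers
the Bargmann--Fock field and Mat\'ern fields with $\nu>p(d)+1$. Rougher isotropic
fields are treated in Section~\ref{sec:second}.

\subsection{From point patterns to derivatives of high order}

The idea is to look at a rare event: a small cluster of points that reproduces,
very accurately, critical points of a given polynomial. If the polynomial is well
chosen, this event forces the jet of $\bX$ to lie close to a prescribed line.
Polynomial models for nearby critical points are also the basis of the moment
bounds in \cite{GS,AGLS}. Here they serve to read off the density of the jet. The
first step is to find suitable polynomials.

\begin{proposition}\label{prop:poly}
Let $d\ge2$. For every sufficiently large even $n$ and every
$\ell\in\{0,\dots,d\}$, there is a non-empty open set of polynomials $P\in\Pi_n$
of degree exactly $n$, each having non-degenerate critical points
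$t_1,\dots,t_k\in\R^d$ of index $\ell$ such that
\begin{equation}\label{eq:pin}
\{Q\in\Pi_{n+2}:Q'(t_1)=\dots=Q'(t_k)=0\}=\R P .
\end{equation}
\end{proposition}

A generic form of large degree is known to be determined by its Jacobian ideal;
see \cite{Wang} and the references there. The difficulty in \eqref{eq:pin} is
that only real critical points of a single index may be used, and that the
competitors $Q$ have higher degree than $P$. The proof, in
Appendix~\ref{app:poly}, combines the uniform position argument of Harris
\cite{Harris} with the folding polynomials used in \cite{Chmutov,BLS}.

From now on we fix $p=2^j-2>d$, with $j$ so large that
Proposition~\ref{prop:poly} applies to $n=p-2$, and we set
\[
N=\dim\Pi_p=\binom{p+d}{d}-1,\qquad E=S_n\oplus S_{n+1}\oplus S_{n+2},\qquad
E_*=E\setminus\{0\}.
\]
Since $d\ge2$, adding $d$ to $p$ in base two produces a carry. By Kummer's
theorem the binomial coefficient is even, so $N$ is odd. Let
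$\omega_\ell(s)=\mathbf 1(s>0,\,\ell\in\cL)+\mathbf 1(s<0,\,d-\ell\in\cL)$.

\begin{proposition}\label{prop:zoom}
Let $\bX,\tX$ satisfy $(\mathcal C.1)[p]$ and $(\mathcal C.2)[p]$, and assume
$\bY_{\cL}(\bX)\eqd\bY_{\tL}(\tX)$. For all $m\ge1$, $\bx\in U^{[m]}$,
$\ell_1,\dots,\ell_m\in\{0,\dots,d\}$ and $A\in E_*^m$, the integral
\begin{equation}\label{eq:ray}
\int_{\R^m}f_\bx(s_1A_1,\dots,s_mA_m)
\prod_{i=1}^m\omega_{\ell_i}(s_i)\,s_i^{N-1}\,\dd s_i
\end{equation}
has the same value for $(\bX,\cL)$ and for $(\tX,\tL)$.
\end{proposition}

Appendix~\ref{app:zoom} obtains \eqref{eq:ray} as a limit of normalized
probabilities of $m$ simultaneous clusters. Up to a factor, the restriction of
$f_\bx$ to $E^m$ is the density of a Gaussian distribution $\mathsf G_\bx$. This
is the conditional distribution of the derivatives of orders $n$, $n+1$ and $n+2$
at $x_1,\dots,x_m$, given that those of orders $1,\dots,n-1$ vanish there. For
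$\tau\in(\R\setminus\{0\})^m$ we write $\tau A=(\tau_1A_1,\dots,\tau_mA_m)$, and
we let $\tau\mathsf G$ be the image of a distribution $\mathsf G$ under this map.

\begin{proposition}\label{prop:ang}
Let $\mathsf G,\widetilde{\mathsf G}$ be Gaussian distributions on $E^m$ with
densities $f,\tilde f$. Put
\[
I^+(A)=\int_{\R^m}f(s_1A_1,\dots,s_mA_m)\prod_{i=1}^ms_i^{N-1}\,\dd s_i .
\]
If $\tilde I^+/I^+$ is constant on $E_*^m$, then
$\widetilde{\mathsf G}=\tau\mathsf G$ for some $\tau\in(\R\setminus\{0\})^m$.
\end{proposition}

The proof is given in Appendix~\ref{app:ang}.

\subsection{From derivatives of high order to the gradient}

So far we only have conditional distributions of high derivatives, with unknown
factors $\tau_i$ that may depend on the whole configuration $\bx$. Both defects
are removed by moving the points.

\begin{proposition}\label{prop:descent}
Let $d\ge2$ and let $\bX,\tX$ satisfy $(\mathcal C.1)[p]$ and
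$(\mathcal C.2)[p]$. Let $O\subseteq U^{[m]}$ be an open ball and let
$\tau:O\to(\R\setminus\{0\})^m$ be of class $C^1$. If
$\widetilde{\mathsf G}_\bx=\tau(\bx)\mathsf G_\bx$ for all $\bx\in O$, then
$\tau$ is constant and
\[
\{\tilde X'(x_i)\}_{i\le m}\eqd\{\tau_iX'(x_i)\}_{i\le m},\qquad\bx\in O .
\]
\end{proposition}

The proof, in Appendix~\ref{app:descent}, lowers the three known orders by one at
each step. It rests on identities analogous to the Frenet and Gauss equations for
the higher osculating spaces of a submanifold \cite[Chapter~7]{Spivak}, which we
use from the top order downwards. The need for three consecutive orders explains
the degree $n+2$ in \eqref{eq:pin}.

\section{Identifiability from intensity functions}\label{sec:second}

\subsection{Local maxima}

We now turn to the setting of \cite{CCW}, allow any $d\ge1$, and assume the
following.
\begin{description}
\item[$(\mathcal C.3)$] $\bX$ is a centered, stationary and isotropic Gaussian
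field on $\R^d$ with variance one and $C^2$ paths. There is a non-increasing
function $\Xi$ such that $|\partial^\alpha c(t)|\le\Xi(\|t\|)$ for $|\alpha|\le4$
and $\int_0^\infty r^{\max(d,2)-1}\Xi(r)\,\dd r<\infty$.
\end{description}
For $d\ge2$ this is essentially the integrability condition of
\cite[Section~5.2]{CCW}. It implies that $\bX$ has a spectral density. It holds
for the Mat\'ern correlation
$c_1(r)=2^{1-\nu}z^\nu K_\nu(z)/\Gamma(\nu)$, $z=r\sqrt{2\nu}/\varphi$, for all
$\nu>2$ and $\varphi>0$.

\begin{theorem}\label{thm:pcf}
Let $\bX,\tX$ satisfy $(\mathcal C.3)$ and let $\cL=\{d\}$. If
$\rho_\cL=\tilde\rho_\cL$ and $g_\cL=\tilde g_\cL$ on $(0,\infty)$, then
$c=\tilde c$. When $c_1$ and $\tilde c_1$ are real analytic on $(0,\infty)$, it is
enough that $\rho_\cL=\tilde\rho_\cL$ and that $g_\cL=\tilde g_\cL$ on some
non-empty open interval.
\end{theorem}

The proof, in Appendix~\ref{app:second}, reads the Kac--Rice formula as a
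differential equation of order four for $c_1$. For maxima, $g_\cL(r)$ is strictly
increasing in $c_1^{(4)}(r)$, so the equation has no singular point in
$(0,\infty)$. Its linearization at infinity is biharmonic, which is a form of the
linear bias of peaks known in cosmology \cite{BBKS,Desjacques}.

\subsection{Symmetric sets of indices}

The situation is different for the extrema and for the set of all critical
points.

\begin{theorem}\label{thm:counter}
Let $d\ge1$ and $k\ge2$. There are two centered stationary Gaussian fields on
$\R^d$, with distinct, smooth and compactly supported correlation functions, such
that $\rho^{(j)}_\cL=\tilde\rho^{(j)}_\cL$ for all $j\le k$ and all symmetric
$\cL$. For $k=2$ the two fields can be chosen isotropic.
\end{theorem}

The proof is also in Appendix~\ref{app:second}. For $d\ge2$,
Theorem~\ref{thm:main} shows that the two point processes have different
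distributions. Hence no finite collection of intensity functions can replace the
distribution in that theorem.

\section{Consistent estimation from a single pattern}\label{sec:est}

Let $\bX$ be centered and stationary with variance one, and suppose that
$\bY=\bY_\cL(\bX)$ is observed in $W_R=[-R/2,R/2]^d$. We consider two estimators.

For the first one, let $\mathcal K$ be a weakly compact set of symmetric,
absolutely continuous probability measures on $\R^d$ with
$\sup_{F\in\mathcal K}\int\|\omega\|^{2p+4}F(\dd\omega)<\infty$, where $p=p(d)$.
An example is the set of all symmetric probability densities bounded by a fixed
multiple of $(1+\|\omega\|)^{-d-2p-5}$. Fix non-negative, continuous, compactly
supported functions $h_1,h_2,\dots$ such that the values of the Laplace
functional at the $h_j$ determine the distribution of a point process. Define
\[
L_j(F)=\E_F\exp\Big\{-\sum_{t\in\bY}h_j(t)\Big\},\qquad
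\hat L_{j,R}=\frac1{|W_{R/2}|}\int_{W_{R/2}}
\exp\Big\{-\sum_{t\in\bY\cap W_R}h_j(t-u)\Big\}\dd u ,
\]
and let $\hat F_R$ minimize $\sum_j2^{-j}|\hat L_{j,R}-L_j(F)|$ over $\mathcal K$.

The second one is proposed in \cite[Section~6]{CCW}. Fix $0<\eta\le r_1<r_2$ and
set
\[
K_\eta(r)=\int_{\eta\le\|t\|\le r}g_\cL(\|t\|)\,\dd t,\qquad
\hat K_\eta(r)=\frac1{\hat\rho^2}\sum_{s,t\in\bY\cap W_R}
\frac{\mathbf 1(\eta\le\|s-t\|\le r)}{|W_R\cap(W_R+s-t)|},
\]
where $\hat\rho=\#(\bY\cap W_R)/R^d$. For a compact set
$\Theta\subset(2,\infty)\times(0,\infty)$ of Mat\'ern parameters
$\theta=(\nu,\varphi)$, let $\hat\theta_R$ minimize over $\Theta$ the contrast
\[
\{\hat\rho-\rho_\cL(\theta)\}^2+
\int_{r_1}^{r_2}\{\hat K_\eta(r)-K_\eta(r;\theta)\}^2\,\dd r .
\]

\begin{theorem}\label{thm:est}
The following convergences hold almost surely as $R\to\infty$.

(i) If $d\ge2$, $\cL$ is non-empty and the true spectral measure $F_0$ belongs to
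$\mathcal K$, then $\hat F_R\to F_0$ weakly.

(ii) If $d\ge1$, $\cL=\{d\}$ and $\bX$ is a Mat\'ern field with parameter
$\theta_0\in\Theta$, then $\hat\theta_R\to\theta_0$.
\end{theorem}

The proof is given in Appendix~\ref{app:est}.

\section{Conclusion and perspectives}\label{sec:concl}

For smooth non-degenerate fields in dimension at least two, critical point
processes form an identifiable model, with or without stationarity. Three
questions remain. First, we do not know whether Theorem~\ref{thm:main} holds for
$C^2$ fields. Second, fields that solve a differential equation, such as random
waves, violate $(\mathcal C.2)[p]$ and are not covered. Third, we obtain no rates.
The clusters used in the proof are far too rare to serve as practical statistics,
and it would be useful to know how accurately the spectral measure can be
estimated from a window of given size.

\appendix

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

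We show that, for a generic polynomial, any set of slightly more than $(n/2)^d$
critical points satisfies \eqref{eq:pin}. We then construct real polynomials with
about $\frac43(n/2)^d$ critical points of index $\ell$. In this appendix $n$ is
even and large, $N=\dim\Pi_{n+2}$, and constants depend only on $d$. In Steps
1--3, polynomials and points are complex.

\paragraph{Step 1: uniform position.}
Let $\mathcal U$ be the set of $P\in\Pi_n$ such that $P^{(n)}$ has no non-zero
critical point and all critical points of $P$ are non-degenerate. This set is
Zariski open. Up to a constant it contains $\sum_iT_n(t_i)$, where $T_n$ is the
Chebyshev polynomial. By B\'ezout's theorem, each $P\in\mathcal U$ has
$M=(n-1)^d$ critical points, and these form an $M$-sheeted covering of
$\mathcal U$.

For $n\ge11$, the gradients of an element of $\Pi_n$ can be prescribed freely at
six distinct points. The tuples $(P,t_1,\dots,t_6)$ with distinct $t_j$ and
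$P'(t_j)=0$ therefore form a vector bundle over a smooth connected variety. Its
Zariski open subset $\{P\in\mathcal U\}$ is connected, so the monodromy group of
the covering is $6$-transitive. A finite $6$-transitive permutation group is
alternating or symmetric \cite[Theorem~4.11]{Cameron}, and hence transitive on
subsets of any given size. Consequently, for every $k$, the complex manifold
$\mathcal U_k$ of pairs $(P,T)$, with $P\in\mathcal U$ and $T$ a set of $k$
critical points of $P$, is connected.

Let $\operatorname{rk}(T)$ be the rank of $Q\mapsto\{Q'(t)\}_{t\in T}$ on
$\Pi_{n+2}$, and let $h(k)$ be its maximum on $\mathcal U_k$. Since $P$ lies in
the kernel, $h(k)\le N-1$. By connectedness, the maximum is attained outside a
nowhere dense analytic subset of $\mathcal U_k$. Call $P$ \emph{generic} if
$\operatorname{rk}(T)=h(\#T)$ for every set $T$ of its critical points. Near any
point of $\mathcal U$, the non-generic polynomials lie in the zero set of a
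non-zero holomorphic function. Real generic polynomials are therefore dense among
real polynomials.

If $h(k+1)=h(k)$, then for generic $P$ no further critical point reduces the
kernel associated with a set of $k$ of them, so $h(k)=h(M)$. Thus $h$ increases
strictly until it reaches $h(M)$.

\paragraph{Step 2: $h(M)=N-1$.}
Let $\mathcal D$ be the finite-dimensional space of operators
$\sum_{1\le|\alpha|\le2}a_\alpha\partial^\alpha$ whose coefficients are
polynomials of degree at most two. We claim that some polynomial $P$ is
annihilated by no non-zero element of $\mathcal D$. Choose $P$, of any degree,
for which $\mathcal D_P=\{D\in\mathcal D:DP=0\}$ has minimal dimension. This
space is cut out by finitely many conditions $(DP)(y_i)=0$. Suppose it contains
$D\ne0$, and take a further point $y$ at which some coefficient of $D$ is
non-zero. By interpolation we can modify $P$, keeping its derivatives of order at
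most two at the $y_i$, so that $(DP)(y)\ne0$. This reduces $\mathcal D_P$, a
contradiction. The condition $\mathcal D_P=\{0\}$ is Zariski open and
$\mathcal D$ does not depend on $n$. So for large $n$ it holds for some
$P\in\mathcal U$.

Take such a $P$, and let $Q\in\Pi_{n+2}$ be such that $Q'$ vanishes at all
critical points of $P$. These are simple zeros of $P'$, so the ideal generated by
the $\partial_jP$ is radical, and $Q'=BP'$ for a matrix $B$ of polynomials. The
leading forms of the $\partial_jP$ have no common non-trivial zero. They thus
form a regular sequence, all their syzygies are generated by the trivial ones,
and any cancellation of leading terms in $BP'$ can be removed. Hence we may take
$\deg B_{ij}\le(n+1)-(n-1)=2$. The identity
$\partial_l\partial_iQ=\partial_i\partial_lQ$ reads
\[
\sum_j(B_{ij}\partial_j\partial_l-B_{lj}\partial_j\partial_i)P
+\sum_j(\partial_lB_{ij}-\partial_iB_{lj})\,\partial_jP=0 .
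\]
The operator applied to $P$ lies in $\mathcal D$, so it is zero. Its second-order
part gives $(B\zeta)_i\zeta_l=(B\zeta)_l\zeta_i$ for all vectors $\zeta$, whence
$B=b\,\mathrm{Id}$ for a polynomial $b$. Its first-order part is then
$(\partial_lb)\partial_i-(\partial_ib)\partial_l$. As $d\ge2$, $b$ is constant
and $Q=bP$.

\paragraph{Step 3: $h\{(n/2)^d\}\ge N-Cn^{d-1}$.}
Let $\mathcal G=\{(\pi/n)(2\Z+1)\}^d$. Since $n$ is even, the points
$(\cos\theta_1,\dots,\cos\theta_d)$, $\theta\in\mathcal G$, form a set $T$ of
$(n/2)^d$ critical points of $\sum_iT_n(t_i)$. Let $Q\in\Pi_{n-1}$ satisfy $Q'=0$
on $T$, and write
\[
Q(\cos\theta_1,\dots,\cos\theta_d)=
\sum_{\kappa\in\Z^d,\ \|\kappa\|_1<n}q_\kappa e^{\mathrm i\kappa^\top\theta}.
\]
The gradient in $\theta$ vanishes on $\mathcal G$. By discrete Fourier inversion,
the vectors $q_\kappa e^{\mathrm i\pi(\kappa_1+\dots+\kappa_d)/n}\kappa$ sum to
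zero over each congruence class modulo $n\Z^d$. Two frequencies in one class are
at $\ell^1$ distance less than $2n$, so they differ by $\pm ne_i$ for some $i$.
Three vectors cannot differ pairwise in this way, so a class contains at most two
frequencies. If $\kappa$ lies on no coordinate axis, then $\kappa$ and
$\kappa\pm ne_i$ are linearly independent, and therefore $q_\kappa=0$. Such
polynomials $Q$ thus form a space of dimension at most $2dn$, and
$\operatorname{rk}(T)\ge\dim\Pi_{n-1}-2dn\ge N-Cn^{d-1}$.

Combining the three steps, we obtain
\begin{equation}\label{eq:enough}
h(k)=N-1\quad\text{whenever }(n/2)^d+Cn^{d-1}\le k\le M .
\end{equation}

\paragraph{Step 4: many real critical points of one index.}
Let $u_1=e^{\mathrm i\theta_1}$, $u_2=e^{\mathrm i\theta_2}$, $u_3=1/(u_1u_2)$
and $z=u_1+u_2+u_3$. The $u_j$ are the roots of $u^3-zu^2+\bar zu-1$. By Newton's
identities there is a real polynomial $\Phi_n$ of degree at most $n$ with
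\[
\Phi_n(\operatorname{Re}z,\operatorname{Im}z)=\Phi(n\theta_1,n\theta_2),\qquad
\Phi(\theta)=\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2).
\]
Consider the part of the torus where the $u_j$ are distinct. There the map
$\theta\mapsto z$ is six-to-one. It is also a local diffeomorphism, since its
partial derivatives are $\mathrm i(u_1-u_3)$ and $\mathrm i(u_2-u_3)$, and three
distinct points of a circle are not collinear.

The function $\Phi$ has non-degenerate minima at $\pm(2\pi/3,2\pi/3)$, and
non-degenerate saddles at $(0,\pi)$, $(\pi,0)$ and $(\pi,\pi)$. Each gives $n^2$
critical points of $\Phi(n\,\cdot)$, at most $3n$ of which have two equal $u_j$.
So $\Phi_n$ has at least $n^2/3-Cn$ non-degenerate minima and at least
$n^2/2-Cn$ non-degenerate saddles. Also, $T_n$ has at least $n/2-1$
non-degenerate critical points of each index. For any $\ell$, one of the two
polynomials $\pm\Phi_n(t_1,t_2)+\sum_{i\ge3}T_n(t_i)$ therefore has at least
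\[
(n^2/3-Cn)(n/2-1)^{d-2}=\tfrac43(n/2)^d+O(n^{d-1})
\]
non-degenerate real critical points of index $\ell$. These persist under a small
real perturbation, which we choose generic. For large $n$, \eqref{eq:enough}
gives \eqref{eq:pin}. Finally, the degree of $P$, the non-degeneracy and index of
the $t_j$, and the inequality $\operatorname{rk}(T)\ge N-1$ are all stable under
small perturbations of $P$. \qed

\section{Proof of Proposition~\ref{prop:zoom}}\label{app:zoom}

The integral \eqref{eq:ray} is a real analytic function of $A$ on the connected
set $E_*^m$. It therefore suffices to treat a non-empty open set of $A$. We
assume that each $A_i^{(n)}$ is the leading form of a polynomial given by
Proposition~\ref{prop:poly} for the index $\ell_i$. We describe the construction
at one location $x=x_i$, dropping the subscript $i$.

\paragraph{Step 1: the event.}
Let $P,t_1,\dots,t_k$ satisfy \eqref{eq:pin}, with $P^{(n)}=A^{(n)}$, and put
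$H_j=P''(t_j)$. For small $\varepsilon>0$ set
\[
P_\varepsilon=P+\varepsilon A^{(n+1)}+\varepsilon^2A^{(n+2)},\qquad
\delta=\varepsilon^{5/2},
\]
and let $t_{j,\varepsilon}\to t_j$ be the nearby critical points of
$P_\varepsilon$. Let $\mathcal A_\varepsilon$ be the event that the point process
meets each of the $k$ balls $x+\varepsilon B(t_{j,\varepsilon},\delta)$.

Let $D_\varepsilon$ act on $S_r$ as multiplication by $\varepsilon^{r-n}$. By
Taylor's formula,
\[
X_\varepsilon(t):=\varepsilon^{-n}\{X(x+\varepsilon t)-X(x)\}
=(D_\varepsilon J_x)(t)+\mathcal R_\varepsilon(t).
\]
On a fixed open ball containing the $t_j$, the $C^2$ norm of
$\mathcal R_\varepsilon$ is at most $C\varepsilon^3$ times the $C^{p+1}$ norm of
$\bX$ near $x$. Hence, outside an event whose probability is smaller than any
power of $\varepsilon$,
\begin{equation}\label{eq:rem}
\|\mathcal R_\varepsilon\|_{C^2}\le\varepsilon^{11/4}=\varepsilon^{1/4}\delta .
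\end{equation}

Choose a complement $\mathcal W$ of $\R P^{(n)}$ in $\Pi_p$ that contains every
$S_r$ with $r\ne n$. Define coordinates $(s,w)\in\R\times\mathcal W$ by
\[
D_\varepsilon J_x=sP_\varepsilon+\delta w .
\]
Then $s$ is a linear function of $J_x$ that does not depend on $\varepsilon$. The
Jacobian of $(s,w)\mapsto J_x$ is a constant multiple of
$\delta^{N-1}\det D_\varepsilon^{-1}$, which is a power of $\varepsilon$.
Moreover, $D_\varepsilon^{-1}P_\varepsilon\to A$ and
$\|\delta D_\varepsilon^{-1}\|\le C\varepsilon^{1/2}$. Thus
\begin{equation}\label{eq:jetlim}
J_x\to sA\quad\text{as }\varepsilon\to0,\text{ for fixed }(s,w).
\end{equation}

\paragraph{Step 2: the event in the new coordinates.}
Assume \eqref{eq:rem}. On $\mathcal A_\varepsilon$ there are points
$y_j\in B(t_{j,\varepsilon},\delta)$ with $X_\varepsilon'(y_j)=0$. As
$\|P_\varepsilon'(y_j)\|\le C\delta$, we get $\|w'(y_j)\|\le C(1+|s|)$. By
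\eqref{eq:pin}, the map $w\mapsto\{w'(t_j)\}_j$ is injective on $\mathcal W$. It
remains uniformly injective when the $t_j$ are moved slightly. So, for small
$\varepsilon$,
\begin{equation}\label{eq:dom}
\mathcal A_\varepsilon\ \text{ implies }\ \|w\|\le C(1+|s|).
\end{equation}

Let $\mathcal B=\{w\in\mathcal W:\max_j\|H_j^{-1}w'(t_j)\|<1\}$, a bounded convex
neighborhood of zero. Uniformly for bounded $(s,w)$ and $\|u\|\le1$,
\[
\delta^{-1}X_\varepsilon'(t_{j,\varepsilon}+\delta u)\to sH_ju+w'(t_j),\qquad
X_\varepsilon''(t_{j,\varepsilon}+\delta u)\to sH_j .
\]
For $s\ne0$, the limiting affine map has the single non-degenerate zero
$u=-s^{-1}H_j^{-1}w'(t_j)$. The index of $sH_j$ is $\ell$ if $s>0$ and $d-\ell$
if $s<0$. Consider a compact set of $(s,w)$ on which $s\ne0$ and
$w\notin|s|\,\partial\mathcal B$. On this set, for all small $\varepsilon$,
\begin{equation}\label{eq:ind}
\mathbf 1(\mathcal A_\varepsilon)=\omega_\ell(s)\,\mathbf 1(w\in|s|\mathcal B).
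\end{equation}

\paragraph{Step 3: the limit.}
Carry out this construction at all $m$ locations, and let $\kappa_\varepsilon$ be
the product of the Jacobians. The joint density of the $(s_i,w_i)$ is
$\kappa_\varepsilon f_\bx(J_{x_1},\dots,J_{x_m})$. It is at most
$C\kappa_\varepsilon\exp(-\sum_is_i^2/C)$. After division by
$\kappa_\varepsilon$, this bound is integrable over the region given by
\eqref{eq:dom}. The compact sets on which \eqref{eq:ind} holds exhaust the space
up to a null set, and \eqref{eq:rem} fails with probability
$o(\kappa_\varepsilon)$. By \eqref{eq:jetlim} and dominated convergence,
\[
\kappa_\varepsilon^{-1}\,\PP\Big(\bigcap_{i}\mathcal A_{i,\varepsilon}\Big)\to
\int_{\R^m}f_\bx(s_1A_1,\dots,s_mA_m)
\prod_{i=1}^m\omega_{\ell_i}(s_i)\,|s_i|^{N-1}
\operatorname{vol}(\mathcal B_i)\,\dd s_i .
\]
The balls, the factor $\kappa_\varepsilon$ and the sets $\mathcal B_i$ do not
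depend on $(\bX,\cL)$, and $N-1$ is even. The result follows. \qed

\section{Proof of Proposition~\ref{prop:ang}}\label{app:ang}

We identify $A_i$ with an element of the $i$th factor of $E^m$, and use the same
letter for a quadratic form and its bilinear form. For a positive definite form
$q$ on $E^m$, let $G(A)=\{q(A_i,A_j)\}_{i,j\le m}$. Note that $\dim E\ge5$. The
following lemma is akin to the fact that principal minors determine a symmetric
matrix up to conjugation by a diagonal matrix of signs \cite{ES}.

\begin{lemma}\label{lem:gram}
Let $q,\tilde q$ be positive definite on $E^m$, and assume
$\det\tilde G=\kappa\det G$ for a constant $\kappa$. Then
$\tilde q(A)=q(\tau A)$ for some $\tau\in(\R\setminus\{0\})^m$.
\end{lemma}

\begin{proof}
We argue by induction, the case $m=1$ being clear. For $B\ne0$ in the last
factor, define on $E^{m-1}$ the positive definite form
$q_B(u)=q(u)-q(u,B)^2/q(B)$. By the Schur complement formula, $q_B$ and
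$\tilde q_B$ satisfy the hypothesis with the constant $\kappa q(B)/\tilde q(B)$.
Hence $\tilde q_B(u)=q_B\{\tau(B)u\}$ for some $\tau(B)$.

Given $B$, $B'$ and $i<m$, choose $u\ne0$ in the $i$th factor that is orthogonal
to $B$ and $B'$ for both $q$ and $\tilde q$. Then
$\tau_i(B)^2=\tilde q(u)/q(u)=\tau_i(B')^2$. So $\tau(B)$ takes finitely many
values. The validity of a given value is an algebraic condition on $B$, and $E$
is not a finite union of proper algebraic subsets. One value therefore works for
all $B$. After rescaling the first $m-1$ factors, and changing $\kappa$
accordingly, we may assume $\tilde q_B=q_B$ for all $B$.

Choosing $B$ orthogonal to a given $u$ for both forms shows that $\tilde q=q$ on
$E^{m-1}$. The hypothesis gives $\tilde q(B)=\kappa q(B)$. It follows that
$\tilde q(u,B)^2=\kappa q(u,B)^2$. Since this is an identity between polynomials,
$\tilde q(u,B)=\tau_mq(u,B)$ with one fixed $\tau_m\in\{\pm\sqrt\kappa\}$.
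\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ang}]
Write $f(A)=C\exp\{-q(A)/2+b(A)\}$ with $b$ linear. Put
$\beta(A)=\{b(A_i)\}_{i\le m}$ and $\chi=\beta^\top G^{-1}\beta$. Gaussian
integration gives
\[
I^+=C(\det G)^{-1/2}e^{\chi/2}\,\mathcal M,\qquad
\mathcal M=\E\prod_iZ_i^{N-1},\quad Z\sim\mathcal N(G^{-1}\beta,G^{-1}).
\]
The function $\mathcal M$ is rational in $A$. It is positive because $N-1$ is
even. By assumption,
\[
e^{\tilde\chi-\chi}=C\,\frac{\det\tilde G}{\det G}
\Big(\frac{\mathcal M}{\widetilde{\mathcal M}}\Big)^2 .
\]
The exponential of a non-constant rational function is not rational, so
$\tilde\chi-\chi$ is constant. Choosing every $A_i$ in the kernels of $b$ and
$\tilde b$ shows that $\tilde\chi=\chi$. Thus $\det\tilde G/\det G$ is the square
of a rational function.

Fix all the $A_i\in E_*$ but one. In the remaining variable, $\det G$ and
$\det\tilde G$ are positive definite quadratic forms, hence irreducible real
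polynomials. Their ratio can be a square only if it is constant. Since this holds
for each variable, $\det\tilde G=\kappa\det G$.

To include the means, add one more factor $E$ and define
\[
q^+(A_0,A)=C_0\|A_0\|^2+2e(A_0)b(A)+q(A).
\]
Here $e$ is a non-zero linear form, and $C_0$ is large enough for both $q^+$ and
$\tilde q^+$ to be positive definite. The associated determinant is
$\{C_0\|A_0\|^2-e(A_0)^2\chi\}\det G$. Lemma~\ref{lem:gram} therefore applies to
$q^+$ and $\tilde q^+$, and provides factors $(\tau_0,\tau)$. Taking $A=0$ gives
$\tau_0^2=1$, and after a global change of sign $\tau_0=1$. Then
$\tilde q(A)=q(\tau A)$ and $\tilde b(A)=b(\tau A)$. This is the claim, with each
$\tau_i$ replaced by its inverse.
\end{proof}

\section{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

\subsection{Auxiliary results}

Here polynomials stand for differential operators. Let $\bS_j=S_j^m$ and
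$\bS_{<j}=\bS_1\oplus\dots\oplus\bS_{j-1}$, with $\bS_0=\bS_{<1}=\{0\}$. For
$\xi=(\xi_1,\dots,\xi_m)\in\Pi_p^m$, put
\[
X[\xi]=\sum_{i=1}^m\xi_i(\partial)X(x_i).
\]
A direction $v=(v_1,\dots,v_m)\in(\R^d)^m$ acts on $\xi$ by multiplying $\xi_i(t)$
by $v_i^\top t$. If $\partial_v$ denotes differentiation with respect to $\bx$ in
the direction $v$, then
\begin{equation}\label{eq:shift}
\partial_vX[\xi]=X[v\xi],\qquad\xi\in\bS_{<p}.
\end{equation}
Call $v$ \emph{regular} if all $v_i$ are non-zero. Multiplication by a regular
$v$ is injective. Since $d\ge2$, only the zero polynomial is divisible by every
non-zero linear form, so
\begin{equation}\label{eq:div}
\bigcap_{v\text{ regular}}v\bS_j=\{0\}.
\end{equation}

By $(\mathcal C.2)[p]$ there is a unique $\pi_j\xi\in\bS_{<j}$, depending on
$\bx$, such that $Z_j[\xi]=X[\xi-\pi_j\xi]$ is uncorrelated with $X[\bS_{<j}]$.
Put
\[
\Gamma_j(\xi,\eta)=\Cov(Z_j[\xi],Z_j[\eta]),\qquad\mu_j(\xi)=\E Z_j[\xi].
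\]
These are the conditional covariance and mean given that $X[\cdot]$ vanishes on
$\bS_{<j}$. The form $\Gamma_j$ is positive definite on
$\bS_j\oplus\dots\oplus\bS_p$. On $\bS_{<p}$, all these objects are $C^1$
functions of $\bx$.

Fix $2\le j\le n$, and let $\beta\xi$ and $\gamma\xi$ be the components of
$\pi_j\xi$ in $\bS_{j-1}$ and $\bS_{j-2}$. Subtracting from
$X[\xi]=Z_j[\xi]+X[\pi_j\xi]$ its regression on $X[\bS_{<j-1}]$ gives
\begin{equation}\label{eq:split}
Z_{j-1}[\xi]=Z_j[\xi]+Z_{j-1}[\beta\xi],
\end{equation}
where the families $Z_j[\cdot]$ and $Z_{j-1}[\bS_{j-1}]$ are independent.

\begin{lemma}\label{lem:frenet}
For $\xi\in\bS_j\oplus\bS_{j+1}$, define
\begin{equation}\label{eq:theta}
\theta_v\xi=\beta\{v(\xi-\beta\xi)\}-(\partial_v\beta)\xi-v\gamma\xi\in\bS_{j-1}.
\end{equation}
Then, for $\xi,\eta\in\bS_j\oplus\bS_{j+1}$ and $\zeta\in\bS_{j-1}$,
\begin{align}
\Gamma_{j-1}(\theta_v\xi,\zeta)&=-\Gamma_j(\xi,v\zeta),\label{eq:F1}\\
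\partial_v\Gamma_j(\xi,\eta)&=\Gamma_j\{v(\xi-\beta\xi),\eta\}
+\Gamma_j\{\xi,v(\eta-\beta\eta)\},\label{eq:F2}\\
\partial_v\mu_j(\xi)&=\mu_j\{v(\xi-\beta\xi)\}+\mu_{j-1}(\theta_v\xi).\label{eq:F3}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:shift},
\[
\partial_vZ_j[\xi]=X[v(\xi-\pi_j\xi)-(\partial_v\pi_j)\xi]
=Z_j[v(\xi-\beta\xi)]+X[\vartheta],
\]
where
$\vartheta=\pi_j\{v(\xi-\beta\xi)\}-v(\pi_j\xi-\beta\xi)-(\partial_v\pi_j)\xi$.
This element lies in $\bS_{<j}$, and its component in $\bS_{j-1}$ is
$\theta_v\xi$. For $\zeta\in\bS_{<j}$, differentiating
$\Cov(Z_j[\xi],X[\zeta])=0$ gives
\[
\Cov(X[\vartheta],X[\zeta])=-\Gamma_j(\xi,v\zeta).
\]
The right-hand side vanishes for $\zeta\in\bS_{<j-1}$. Hence
$X[\vartheta]=Z_{j-1}[\vartheta]=Z_{j-1}[\theta_v\xi]$, and taking
$\zeta\in\bS_{j-1}$ gives \eqref{eq:F1}. We have shown that
$\partial_vZ_j[\xi]=Z_j[v(\xi-\beta\xi)]+Z_{j-1}[\theta_v\xi]$. Taking
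covariances and expectations gives \eqref{eq:F2} and \eqref{eq:F3}.
\end{proof}

\subsection{Proof of the proposition}

The assumption says that
$\tilde\Gamma_n(\xi,\eta)=\Gamma_n(\tau\xi,\tau\eta)$ and
$\tilde\mu_n(\xi)=\mu_n(\tau\xi)$ on $\bS_n\oplus\bS_{n+1}\oplus\bS_{n+2}$.

\paragraph{Step 1: $\tau$ is constant.}
Fix $\bx$ and $i$. Choose $\xi\in\bS_n\oplus\bS_{n+1}$ that is
$\tilde\Gamma_n$-orthogonal to $\bS_n$ at $\bx$, and whose component in
$\bS_{n+1}$ is non-zero and lies in the $i$th factor. Then $\tau\xi$ is
$\Gamma_n$-orthogonal to $\bS_n$. The maps $v\beta$ and $v\tilde\beta$ take values
in $\bS_n$, so at $\bx$ formula \eqref{eq:F2} gives
\[
(\partial_v\tilde\Gamma_n)(\xi,\xi)=2\tilde\Gamma_n(v\xi,\xi)
=2\Gamma_n(v\tau\xi,\tau\xi)=(\partial_v\Gamma_n)(\tau\xi,\tau\xi).
\]
Differentiating the assumed identity therefore leaves
\[
0=\Gamma_n\{(\partial_v\tau)\xi,\tau\xi\}
=\frac{\partial_v\tau_i}{\tau_i}\,\tilde\Gamma_n(\xi,\xi).
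\]
So $\tau$ is constant. We now replace $X[\xi]$ by $X[\tau\xi]$. This preserves
\eqref{eq:shift} and non-degeneracy, which are the only properties used above.
The following statement then holds for $j=n$:
\[
(\mathrm H_j)\qquad\tilde\Gamma_j=\Gamma_j\ \text{ and }\ \tilde\mu_j=\mu_j
\ \text{ on }\bS_j\oplus\bS_{j+1}\oplus\bS_{j+2},\text{ for all }\bx\in O .
\]
The proposition follows from $(\mathrm H_1)$. We assume $(\mathrm H_j)$ for some
$j\ge2$ and prove $(\mathrm H_{j-1})$.

\paragraph{Step 2: $\tilde\beta=\beta$ on $\bS_j\oplus\bS_{j+1}$.}
Let $B$ be the restriction of $\tilde\beta-\beta$ to this space, which we equip
with the scalar product $\Gamma_j$. Subtracting the two versions of \eqref{eq:F2}
gives
\[
\Gamma_j(vB\xi,\eta)+\Gamma_j(\xi,vB\eta)=0 .
\]
So $vB$ is a skew-symmetric endomorphism, and its range is the orthogonal
complement of its kernel. For regular $v$ this kernel is $\ker B$. Thus
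$(\ker B)^\perp\subseteq v\bS_{j-1}$ for every regular $v$, and $B=0$ by
\eqref{eq:div}.

\paragraph{Step 3: $\tilde\Gamma_{j-1}=\Gamma_{j-1}$ and
$\tilde\mu_{j-1}=\mu_{j-1}$ on $\bS_{j-1}$.}
Let $H$ and $\tilde H$ be the isomorphisms from $\bS_{j-1}$ to its dual defined by
$\Gamma_{j-1}$ and $\tilde\Gamma_{j-1}$. For $\xi\in\bS_j$, let $\psi_v\xi$ be the
linear form $\zeta\mapsto-\Gamma_j(\xi,v\zeta)$ on $\bS_{j-1}$. It is the same for
both fields. For regular $v$, the map $\psi_v$ is onto the dual, because
multiplication by $v$ is injective. By \eqref{eq:F1}, we have
$\theta_v=H^{-1}\psi_v$ and $\tilde\theta_v=\tilde H^{-1}\psi_v$ on $\bS_j$.

For $\xi\in\bS_j$, the first two terms of \eqref{eq:theta} involve only the
restriction of $\beta$ to $\bS_j\oplus\bS_{j+1}$. By Step 2, which holds
throughout $O$, they agree for the two fields. Hence
\[
(\tilde H^{-1}-H^{-1})\psi_v\xi=-v(\tilde\gamma-\gamma)\xi,\qquad\xi\in\bS_j .
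\]
The range of $\tilde H^{-1}-H^{-1}$ thus lies in $v\bS_{j-2}$ for every regular
$v$, and \eqref{eq:div} gives $\tilde H=H$. In particular
$\tilde\theta_v=\theta_v$ on $\bS_j$, and this map is onto $\bS_{j-1}$ for regular
$v$. Comparing the two versions of \eqref{eq:F3} for $\xi\in\bS_j$ now gives
$\tilde\mu_{j-1}=\mu_{j-1}$ on $\bS_{j-1}$.

Finally, take $\xi\in\bS_{j-1}\oplus\bS_j\oplus\bS_{j+1}$ in \eqref{eq:split}. On
$\bS_{j-1}$ we have $Z_j=0$, and $\beta$ is the identity. By $(\mathrm H_j)$ and
Steps 2 and 3, all means and covariances on the right-hand side agree for the two
fields. This is $(\mathrm H_{j-1})$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Sufficiency is \eqref{eq:trivial}. Assume that the two point processes have the
same distribution. Put
\[
e^\pm_\ell=\mathbf 1(\ell\in\cL)\pm\mathbf 1(d-\ell\in\cL).
\]
Let $I^+_\bx$ be the integral in Proposition~\ref{prop:ang} with $f=f_\bx$, and
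let $I^-_\bx$ be the same integral with the extra factor
$\prod_i\operatorname{sgn}s_i$. Replace the $A_i$ by $\pm A_i$ in
Proposition~\ref{prop:zoom}, and form sums and differences. This gives, for both
choices of sign,
\begin{equation}\label{eq:pm}
I^\pm_\bx(A)\prod_ie^\pm_{\ell_i}=\tilde I^\pm_\bx(A)\prod_i\tilde e^\pm_{\ell_i}.
\end{equation}

\paragraph{Step 1: the gradient up to local signs.}
Take all $\ell_i$ in $\cL$. By \eqref{eq:pm} and Proposition~\ref{prop:ang}, for
every $\bx\in U^{[m]}$ there is $\tau(\bx)$ with
$\widetilde{\mathsf G}_\bx=\tau(\bx)\mathsf G_\bx$. The number $\tau_i^2$ is the
ratio of the conditional variances of a derivative of order $n$ at $x_i$. Hence
$|\tau_i|$ is a positive $C^1$ function of $\bx$.

For $\sigma\in\{\pm1\}^m$, the set of $\bx$ at which we may take
$\tau_i=\sigma_i|\tau_i|$ is closed in $U^{[m]}$. These finitely many sets cover
$U^{[m]}$, so the union of their interiors is dense.
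Proposition~\ref{prop:descent} applies on every ball in one of these interiors.

For $m=1$, the derivative of $|\tau_1|$ thus vanishes on a dense set. As $U$ is
connected, $|\tau_1|$ is a constant $a>0$. By continuity,
$\Var\tilde X'(x)=a^2\Var X'(x)$ for all $x\in U$. For general $m$ it follows
that $|\tau_i|=a$ on the dense set above. Passing to limits along sequences on
which $\sigma$ is constant, we find for every $\bx\in U^{[m]}$ a vector $\sigma$
of signs such that
\begin{equation}\label{eq:signs}
\{\tilde X'(x_i)\}_{i\le m}\eqd\{a\sigma_iX'(x_i)\}_{i\le m}.
\end{equation}

\paragraph{Step 2: a single sign.}
Any finite subset of $U$ lies in a compact connected subset of $U$. On that
subset there is $\delta>0$ such that the covariance of the first partial
derivatives $\partial_1$ at $x$ and at $y$ is positive, for both fields, whenever
$\|x-y\|\le\delta$. Enlarge the finite set within this subset until any two of
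its points are joined by a chain with steps at most $\delta$. In
\eqref{eq:signs}, consecutive points of a chain must have the same sign. So all
the $\sigma_i$ are equal.

One sign works for all finite sets. Otherwise, neither sign would work for the
union of a set where $+$ fails and a set where $-$ fails. Hence
$\tX'\eqd a\bX'$ or $\tX'\eqd-a\bX'$.

\paragraph{Step 3: the indices.}
By \eqref{eq:trivial} we may replace $(\tX,\tL)$ by $(\tX/a,\tL)$ or by
$(-\tX/a,d-\tL)$. We may therefore assume $\tX'\eqd\bX'$, so that
$\tilde I^\pm_\bx=I^\pm_\bx$. Then \eqref{eq:pm} with $m=1$ gives
$\tilde e^+=e^+$. On $E^m$, write $f_\bx=C\exp(-q/2+b)$.

Suppose first that $\E X'$ is not identically zero, and take $m=1$. If $b=0$ at
every $x$, then Proposition~\ref{prop:descent} with $\tX=\bX$ and $\tau=-1$ gives
$\E X'\equiv0$. So $b(A)\ne0$ for some $x$ and $A$, and there
\[
I^-_x(A)=2C\int_0^\infty\sinh\{sb(A)\}\,e^{-s^2q(A)/2}s^{N-1}\dd s\ne0 .
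\]
By \eqref{eq:pm}, $\tilde e^-=e^-$, and hence $\tL=\cL$.

Suppose next that $\E X'\equiv0$, so that $b=0$, and take $m=2$. If
$q(A_1,A_2)=0$ for all $\bx$ and $A$, then Proposition~\ref{prop:descent} with
$\tX=\bX$ and $\tau=(1,-1)$ shows that gradients at distinct points are
uncorrelated. This contradicts the continuity of the covariance. So
$q(A_1,A_2)\ne0$ for some $\bx$ and $A$, and there
\[
I^-_\bx(A)=-4C\int_{(0,\infty)^2}\sinh\{s_1s_2q(A_1,A_2)\}
\prod_{i=1}^2e^{-s_i^2q(A_i)/2}s_i^{N-1}\dd s_i\ne0 .
\]
Thus $\tilde e^-_\ell\tilde e^-_{\ell'}=e^-_\ell e^-_{\ell'}$ for all
$\ell,\ell'$, which means $\tilde e^-=\pm e^-$. So $\tL=\cL$ or $\tL=d-\cL$. Since
$\bX'\eqd-\bX'$ in this case, both possibilities have the stated form. \qed

\section{Proofs of Theorems~\ref{thm:pcf} and~\ref{thm:counter}}\label{app:second}

\subsection{Proof of Theorem~\ref{thm:pcf}}

Divide each field by the square root of its second spectral moment, and put
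$w=\tilde c_1/\tilde\lambda_2-c_1/\lambda_2$. It suffices to prove $w=0$, because
$c_1(0)=\tilde c_1(0)=1$. The intensity of the maxima is a constant multiple of
$(\lambda_4/\lambda_2)^{d/2}$ (\cite{CS}, \cite[Theorem~1]{CCW}). By isotropy,
this ratio determines the distribution of $V(t)=\{X'(t),X''(t)\}$ for the
normalized field. So $V(t)$ and $\tilde V(t)$ have a common density $f$.

\paragraph{Step 1: a linear equation for $w$.}
Consider the matrices $M$ that are cross-covariances of a non-degenerate Gaussian
pair with both marginals equal to $f$. They form an open convex set containing
$0$. Let $f_M$ be the joint density, and define on this set the real analytic
function
\[
\Psi(M)=\iint\phi(H)\phi(H')f_M(0,H;0,H')\,\dd H\,\dd H',\qquad
\phi(H)=|\det H|\,\mathbf 1\{\iota(H)=d\}.
\]
Let $M(r)=\Cov\{V(0),V(re_1)\}$. It belongs to the set for $r>0$, since there is a
spectral density. By \eqref{eq:KR}, $\rho_\cL^2g_\cL(r)=\Psi\{M(r)\}$. In
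particular $g_\cL$ is analytic when $c_1$ is, which reduces the second claim of
the theorem to the first.

The function $\phi$ is the product of the negative parts of the eigenvalues, so
it is locally Lipschitz. Its derivative $\phi_{11}$ with respect to $H_{11}$ is
negative on negative definite matrices, and zero almost everywhere else. We use
Plackett's identity
$\partial f_M/\partial M_{ab}=\partial^2f_M/\partial z_a\partial z'_b$
\cite{Plackett}, where $z,z'$ are the two arguments of $f_M$. Let $M_*$ be the
entry of $M$ that pairs $H_{11}$ with $H'_{11}$. Integration by parts gives
\begin{equation}\label{eq:mono}
\frac{\partial\Psi}{\partial M_*}
=\iint\phi_{11}(H)\phi_{11}(H')f_M(0,H;0,H')\,\dd H\,\dd H'>0 .
\end{equation}
By assumption,
\begin{equation}\label{eq:mvt}
\int_0^1\dd\Psi_{(1-s)M(r)+s\tilde M(r)}\{\tilde M(r)-M(r)\}\,\dd s=0,\qquad r>0.
\end{equation}
Up to sign, the entries of $\tilde M(r)-M(r)$ are the derivatives
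$\partial^\alpha$, $2\le|\alpha|\le4$, of $w(\|\cdot\|)$ at $re_1$. Each is a
linear combination of the terms $r^{j-|\alpha|}w^{(j)}(r)$, $1\le j\le|\alpha|$.
The term $w^{(4)}$ occurs only in the entry $M_*$, which equals $w^{(4)}(r)$. So
\eqref{eq:mvt} takes the form
\begin{equation}\label{eq:ode}
\sum_{j=1}^4a_j(r)w^{(j)}(r)=0,\qquad r>0,
\end{equation}
with continuous coefficients, and $a_4>0$ by \eqref{eq:mono}.

\paragraph{Step 2: the equation near infinity.}
At $M=0$, Plackett's identity gives
$\partial\Psi/\partial M_{ab}=\kappa_a\kappa_b$, where
$\kappa_a=\int\phi(H)\,\partial_af(0,H)\,\dd H$. For a gradient coordinate,
$\kappa_a=0$ because $f$ is even in the gradient. On Hessian coordinates, $\kappa$
is a rotation invariant linear form. It is therefore $\kappa_*$ times the trace,
and $\kappa_*\ne0$ by \eqref{eq:mono}. Hence
$\dd\Psi_0\{\tilde M(r)-M(r)\}=\kappa_*^2\Delta^2w(r)$, where
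$\Delta w=w''+(d-1)w'/r$ is the radial Laplacian.

Put $y=\Delta w$, and take a function $\Xi$ that is valid for both fields. We can
solve successively for $w''$, $w'''$ and $w^{(4)}$ in terms of $w'/r$, $y$, $y'$
and $\Delta y$. For $r\ge1$ this gives
\[
\|\tilde M(r)-M(r)\|\le C(|\Delta y|+|y'|+|y|+|w'|/r).
\]
For large $r$, the differential in \eqref{eq:mvt} differs from $\dd\Psi_0$ by at
most $C\Xi(r)$, which tends to zero. Therefore, for large $r$,
\begin{equation}\label{eq:ineq}
|\Delta y|\le C\,\Xi(r)\,(|y'|+|y|+|w'|/r).
\end{equation}

\paragraph{Step 3: uniqueness.}
Condition $(\mathcal C.3)$ implies $r^{\max(d,2)}\Xi(r)\to0$. So $r^{d-1}w'$,
$r^{d-1}y'$ and $y$ vanish at infinity. Also
$\mathcal E(R)=\int_R^\infty r^{d-1}(|y|+|y'|)\,\dd r$ is finite. Integrating
$(r^{d-1}w')'=r^{d-1}y$ from infinity gives
\begin{equation}\label{eq:w}
r^{d-1}|w'(r)|\le\mathcal E(R),\qquad r\ge R .
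\end{equation}
In the same way, $|y(r)|\le\int_r^\infty|y'|$ and
$r^{d-1}|y'(r)|\le\int_r^\infty s^{d-1}|\Delta y(s)|\,\dd s$. By Fubini's theorem,
\eqref{eq:ineq} and \eqref{eq:w}, we get for large $R$
\[
\mathcal E(R)\le2\int_R^\infty r^d|y'|\,\dd r
\le\int_R^\infty r^{d+1}|\Delta y|\,\dd r
\le C\mathcal E(R)\Big\{\sup_{r\ge R}r^2\Xi(r)+\int_R^\infty r\,\Xi(r)\,\dd r\Big\}.
\]
The expression in braces tends to zero. Hence $\mathcal E(R)=0$ for large $R$, and
$w'=0$ on $[R,\infty)$ by \eqref{eq:w}. Uniqueness for the linear equation
\eqref{eq:ode} gives $w'=0$ on $(0,\infty)$. Since $w$ is continuous and vanishes
at infinity, $w=0$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}

Let $c_0$ be a smooth radial correlation function supported in the unit ball, for
instance a normalized convolution square of a radial bump function. Let $\varsigma$
be a symmetric probability measure with compact support in $\{\|t\|\ge3\}$, and
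set
\[
c_\pm=c_0\pm\tfrac12\,c_0*\varsigma .
\]
The Fourier transforms $\hat c_0(1\pm\hat\varsigma/2)$ are non-negative, and
$c_\pm(0)=1$. So $c_+$ and $c_-$ are distinct correlation functions of smooth
fields $\bX_+$ and $\bX_-$ with spectral densities. The two terms of $c_\pm$ have
disjoint supports. Write $V_\pm(t)=\{X_\pm'(t),X_\pm''(t)\}$.

For symmetric $\cL$, formula \eqref{eq:KR} is unchanged when any of the $V(t_i)$
is replaced by its negative. It thus suffices to find, for any distinct
$t_1,\dots,t_j$ with $j\le k$, signs such that
$\{V_-(t_i)\}_i\eqd\{\sigma_iV_+(t_i)\}_i$. For two points this is always
possible, since the two cross-covariances are equal or opposite. Taking
$\varsigma$ uniform on the sphere of radius $3$ proves the isotropic statement.

For general $k$, let $\varsigma$ be uniform on $\{u,-u\}$ with $\|u\|=k+2$. Join
$i$ to $i'$ by an edge with label $e_{ii'}\in\{-1,0,1\}$ when
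$\|t_i-t_{i'}-e_{ii'}u\|\le1$. Along a simple cycle the differences $t_i-t_{i'}$
sum to zero, so $|\sum e_{ii'}|\,\|u\|\le k$, and the labels sum to zero. There
are therefore integers $n_i$ with $e_{ii'}=n_i-n_{i'}$ on every edge. Passing from
$c_+$ to $c_-$ multiplies the cross-covariance along an edge by $(-1)^{e_{ii'}}$,
and pairs that are not joined are uncorrelated. So $\sigma_i=(-1)^{n_i}$ works.
\qed

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}

A stationary Gaussian field whose spectral measure has no atoms is ergodic, and
spatial averages of integrable functionals then converge almost surely
\cite[Section~6]{NS}. In both cases we show that the contrast converges uniformly
to a continuous function whose only zero is the true parameter. Consistency then
follows from compactness.

(i) Suppose $F_k\to F$ in $\mathcal K$. The covariances converge, and the moment
bound gives tightness of the fields in $C^2$ on compact sets. So the fields
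converge in distribution in that topology. By the implicit function theorem,
$\sum_{t\in\bY}h_j(t)$ is a continuous functional of the field at every function
without degenerate critical points; compare \cite[Theorem~5]{CCW}. Hence each
$L_j$ is continuous on $\mathcal K$.

For fixed $j$ and large $R$, the restriction to $W_R$ has no effect on
$\hat L_{j,R}$. So $\hat L_{j,R}\to L_j(F_0)$ almost surely, and the contrast
converges uniformly to $\sum_j2^{-j}|L_j(F_0)-L_j(F)|$. The moment bound implies
$(\mathcal C.1)[p]$, and absolute continuity implies $(\mathcal C.2)[p]$. If the
limit vanishes at $F$, Theorem~\ref{thm:main} gives
$\|\omega\|^2F(\dd\omega)=a^2\|\omega\|^2F_0(\dd\omega)$. Both measures have mass
one and no atom at zero, so $F=F_0$.

(ii) The weights in $\hat K_\eta$ are equivalent to $R^{-d}$, uniformly over
pairs at distance at most $r_2$. For $t\in\bY$, count the points of $\bY$ whose
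distance to $t$ lies in $[\eta,r]$. The number of pairs in $\hat K_\eta(r)$ lies
between the sums of these counts over $W_{R-2r_2}$ and over $W_R$. These sums have
finite mean, because $g_\cL$ is continuous on $[\eta,r_2]$. The ergodic theorem
gives $\hat\rho\to\rho_\cL(\theta_0)$ and $\hat K_\eta(r)\to K_\eta(r;\theta_0)$
almost surely. The latter convergence is uniform on $[r_1,r_2]$, since the
functions are monotone and the limit is continuous.

By \eqref{eq:KR}, $\rho_\cL(\theta)$ and $g_\cL(r;\theta)$ are jointly continuous.
So the contrast converges uniformly on $\Theta$ to a continuous limit. If this
limit vanishes at $\theta$, then the intensities at $\theta$ and $\theta_0$ agree,
and so do the pair correlation functions on $(r_1,r_2)$. Mat\'ern correlation
functions are analytic on $(0,\infty)$, so Theorem~\ref{thm:pcf} shows that the two
correlation functions coincide. Their spectral densities are proportional to
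$(2\nu/\varphi^2+\|\omega\|^2)^{-\nu-d/2}$, and therefore $\theta=\theta_0$. \qed

\end{document}
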